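# A Threat-Model Dichotomy for Quantum Robust Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum linear-system solvers can train a linear model on sparse, well-conditioned data in time polylogarithmic in the model size $d$, and it has been proposed that this speedup extends to robust training. We determine when it does. For least-squares regression with weight decay, we consider every Wasserstein attack of order $w\in[2,\infty]$ with an $\ell_p$ ground norm; $w=\infty$ is standard adversarial training. For $w=p=2$, the trained parameter state can be prepared in polylogarithmic time and the problem is BQP-complete. For every other pair it is PSPACE-complete, and any quantum algorithm needs $d/\mathrm{polylog}(d)$ queries, which is nearly the whole data set. The hard instances are sparse, strongly convex and well conditioned, and their solutions are close to one of two known product states. The same lower bounds hold for the sign-and-clip training iteration and for a cubic differential equation whose trajectories all contract.

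## Introduction

Robust training fits a model to inputs that an adversary has perturbed, and it costs much more than ordinary training. Wang, He, Zhang, Gonon and Zhao [1], building on work of Liu et al. [2], proposed to reduce this cost with a quantum computer. They approximate the attacker–learner iteration by a polynomial map, lift it to a linear system, and obtain a cost polylogarithmic in the model size. Their theorem is conditional on the stability and sparsity of the lifted system. They ask which model classes and threat models have this structure, and leave transport-based attacks open.

Linear regression is the natural test. Without an attacker, training on sparse, well-conditioned data is a linear-system problem, which is BQP-complete [3,4]. With an attacker it remains convex, and weight decay makes it strongly convex. One might therefore expect the exponential speedup to survive.

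The existing lower bounds do not decide the matter. Those for the Lasso [5,6] use dense data and ask for a classical weight vector. Those for nonlinear differential equations [7–9] use dynamics that drive nearby states apart. Nonlinear quantum mechanics solves NP-complete and PSPACE-complete problems by the same mechanism [10,11]. The gradient flow of a strongly convex objective brings all trajectories together, so this mechanism is absent.

We classify all threat models in the Wasserstein–$\ell_p$ family and find that exactly one admits the speedup. The obstruction in the others is a nonlinear operation that almost preserves inner products. It can therefore be carried out by a stable convex problem, yet together with ordinary quantum gates it decides PSPACE.

## Results

**Theorem (Informal).** *Consider robust least-squares training with $d$ parameters and polylogarithmic sparsity and condition number. Against the Euclidean transport attack of order two, the trained state can be prepared in time $\mathrm{polylog}(d)$, and the problem is BQP-complete. Against every other Wasserstein–$\ell_p$ attack, including every pointwise $\ell_p$ attack, the problem is PSPACE-complete and has quantum query complexity $\widetilde\Theta(d)$.*

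The query bound is unconditional. Up to polylogarithmic factors, it is matched by a classical algorithm that reads all the data.

> **Summary of the hardness proof**
>
> **1. Add one gate.** Fix two mutually unbiased bases. The *type gate* fixes the vectors of the first and negates those of the second.
>
> **2. Realize it by training.** Any non-Euclidean attack forces the trained weights to follow a circuit containing such gates.
>
> **3. Compute with it.** Type gates rewrite exponentially many words of a noncommutative polynomial at once, which suffices to evaluate quantified Boolean formulas.
>
> **4. Hide a bit with it.** Type gates wired along an expander recover a bit that is independent of any $d/\mathrm{polylog}(d)$ data entries.

### Robust training under a family of threat models

Let $X$ have rows $x_1,\dots,x_d\in\mathbb R^d$, and let $y$ be the label vector. For a radius $\epsilon\ge0$ and weight decay $\lambda>0$, training minimizes

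$$
R(u)=\max_{\left(\frac1d\sum_i\|\delta_i\|_p^w\right)^{1/w}\le\epsilon}\ \sum_{i=1}^d\big(\langle u,x_i+\delta_i\rangle-y_i\big)^2+\lambda\|u\|^2. \tag{1}
$$

Unmarked norms are Euclidean. For $w=\infty$ each sample has its own budget $\|\delta_i\|_p\le\epsilon$, as in [1]. For finite $w$ the samples share a budget. Stefansson, Vävinggren and Ribeiro [12] show that the maximum in (1) is $d$ times the worst-case risk over a Wasserstein ball of order $w$. They also note that this risk is infinite for $w<2$, so $w\in[2,\infty]$ is the full range.

### The gate supplied by the attacker

A vector from one of two mutually unbiased bases of $\mathbb R^K$ is a single spike in its own basis and is flat in the other. The Euclidean norm cannot tell these two expansions apart, whereas the $\ell_r$ norm separates them by a factor $K^{|1/2-1/r|}$. For $r=1$ this is the principle behind the separation of spikes and sinusoids by Donoho and Huo [13].

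An attacker with $p\ne2$ puts a non-Euclidean norm on the weights, and one with $w\neq2$ puts such a norm on the residuals. Either lets the optimizer detect which basis a vector came from. A polylogarithmic $K$ makes the detection accurate enough for a whole circuit.

### Consequences for training dynamics

Corollary 2 transfers both lower bounds to the exact sign-and-clip iteration of [1], with sparse affine gradients, a strongly convex learner and polylogarithmically many steps. It also transfers them to the smooth equation

$$
\dot u=-X^\top(Xu-y)-\lambda u-\tau u^{\circ3}, \tag{2}
$$

where the cube is entrywise. Any two solutions of (2) approach each other at rate at least $\lambda$.

## Discussion

These results do not contradict the conditional theorem of [1]. They show that an efficient lift cannot be deduced from sparsity, strong convexity and a short horizon in the original training problem. No other quantum method can close that gap. Readout is not the cause, since the answer is carried by one qubit. Nonsmoothness is not needed either, as (2) shows. In particular, the weak-nonlinearity condition in Carleman algorithms [7] cannot be replaced by contractivity.

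The classification is worst-case. The reductions choose the radius $\epsilon$, and their polylogarithmic exponents depend on $(w,p)$. Structured data may still admit speedups under non-Euclidean attacks. Within the family (1), however, only the Euclidean transport attack admits a general one.

## Methods

### Dual form of the attack

Let $q$ and $w'$ be the conjugate exponents of $p$ and $w$. Duality of norms gives

$$
R(u)=\Phi\big(Xu-y,\ \epsilon\|u\|_q\big)+\lambda\|u\|^2,\qquad
\Phi(f,\rho)=\max_{\|t\|_w\le d^{1/w}}\|f+\rho t\|^2 .
$$

Taking $t$ to be a sign vector gives the first inequality below. Hölder's inequality and $\|t\|\le\sqrt d$ give the second:

$$
\|f\|^2+2\rho\|f\|_1+d\rho^2\ \le\ \Phi(f,\rho)\ \le\ \|f\|^2+2\rho\, d^{1/w}\|f\|_{w'}+d\rho^2. \tag{3}
$$

The maximum in (1) is convex in $u$. Hence $R$ has a unique minimizer $u^*$, and

$$
R(u)-R(u^*)\ge\lambda\|u-u^*\|^2. \tag{4}
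$$

### Input and output model

Let $d$ be a power of two and $\kappa\ge2$. An instance is *$\kappa$-regular* if:

- all entries of $X$ and $y$ lie in $[-1,1]$;
- every row and column of $X$ has at most $\kappa$ nonzero entries;
- $1/\kappa\le\lambda\le1$ and $\|u^*\|\ge\sqrt d/\kappa$.

Then $\|X\|\le\kappa$, so $X^\top X+\lambda I$ has condition number at most $\kappa^3+1$. A query returns a label, or the position and value of the $j$th nonzero entry of a row or column. Queries may be made in superposition. Numbers have $\mathrm{poly}(\kappa,\log d)$ bits.

Write $|u\rangle=u/\|u\|$. If $u^0,u^1$ are the two halves of $u$, let

$$
\beta(u)=2\langle u^0,u^1\rangle/\|u\|^2 .
$$

This is the expectation of the Pauli $X$ operator on the first qubit of $|u\rangle$.

In the promise problem $\mathrm{ROBUST}_{w,p}$, the input consists of Boolean circuits answering the queries of a $\kappa$-regular instance, the numbers $\lambda,\epsilon$, and $\kappa$ in unary. The task is to decide whether $\beta(u^*)\ge1/\kappa$ or $\beta(u^*)\le-1/\kappa$.

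### Formal theorem statement

**Theorem 1 (Threat-model dichotomy).** *Fix $w\in[2,\infty]$ and $p\in[1,\infty]$, each rational or infinite.*

1. *If $(w,p)=(2,2)$, then $|u^*\rangle$ can be prepared to trace distance $\zeta$ on every $\kappa$-regular instance with $\mathrm{poly}(\kappa,1/\zeta,\log d)$ queries and gates. The problem $\mathrm{ROBUST}_{2,2}$ is complete for promise BQP.*
2. *If $(w,p)\ne(2,2)$, then $\mathrm{ROBUST}_{w,p}$ is PSPACE-complete, even with $\kappa=\mathrm{polylog}(d)$.*
3. *If $(w,p)\ne(2,2)$, there is a constant $C$ such that, for infinitely many $d$, the query version with $\kappa\le\log^Cd$ requires at least $d/\log^Cd$ quantum queries.*

*For $p\ne2$, the hard instances have $|u^*\rangle$ within $o(1)$ of one of two known orthogonal product states, and the lower bounds apply to preparing $|u^*\rangle$ to trace distance $1/10$. For $p=2$ they apply at trace distance $1/\kappa$.*

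## Appendix A. Proof of the dichotomy

### A.1 Sign circuits

Let $N=2^n$ and $K=4^k$. For $\xi=(\xi',\xi'')\in\mathbb F_2^k\times\mathbb F_2^k$, put $Q(\xi)=\xi'\cdot\xi''$. A vector in $\mathbb R^K$ is *admissible of type* $c\in\{0,1\}$ if it equals $(-1)^{\ell(\xi)+cQ(\xi)}$ for some affine function $\ell$.

A *sign circuit* acts on $\mathbb R^N$, whose coordinates are indexed by $n$ bits. It has three kinds of gates:

- signed permutation matrices;
- the Toffoli gate on three index bits, conjugated by Hadamard gates on those bits;
- *type gates*.

A type gate selects $2k$ index bits. Fixing the remaining bits partitions the coordinates into blocks of size $K$, and the gate designates some blocks as *active*. It may be applied only when every block is admissible. It negates the active blocks of type 1.

A circuit of $L$ gates *outputs* $b\in\{0,1\}$ if its states $\psi_0,\dots,\psi_L$ all lie in $\{\pm1\}^N$, with $\psi_0=\mathbf 1$ and $\psi_L=(-1)^b\mathbf 1$. By padding with gates that act trivially, we may assume that $L$ is large and that there is at least one type gate. Let $M\in[N,LN]$ be $N$ times the number of type gates.

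Let $H$ be the orthogonal $K\times K$ Walsh–Hadamard matrix, and let $D=\mathrm{diag}((-1)^{Q})$. The identity

$$
\sum_{\xi}(-1)^{\xi'\cdot\xi''+\alpha'\cdot\xi'+\alpha''\cdot\xi''}=2^k(-1)^{\alpha'\cdot\alpha''}
$$

has the following consequence. If $\psi$ has type 0, then $H^\top\psi$ is a *spike*, with one nonzero entry $\pm\sqrt K$, and $(DH)^\top\psi$ is *flat*, with all entries $\pm1$. For type 1 the roles are exchanged.

### A.2 From sign circuits to robust training

Fix a sign circuit that outputs $b$, and an exponent $r\in[1,\infty]\setminus\{2\}$. Assume

$$
\gamma:=K^{-|1/2-1/r|}\le L^{-4}. \tag{A1}
$$

In particular $K\ge L^8$. Make the following choices.

- If $r<2$, put $(G_0,G_1)=(H,DH)$. Let $J:\mathbb R^N\to\mathbb R^{N/K}$ sum each consecutive group of $K$ coordinates and divide by $\sqrt K$.
- If $r>2$, put $(G_0,G_1)=(DH,H)$ and $J=I$.

In both cases $J^\top J\mathbf 1=\mathbf 1$. Fix also a height $h\in\{L,L^4\}$.

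We write a linear system in vectors $z_0,\dots,z_L\in\mathbb R^N$, a reference vector $a$, an output vector $o$, and a vector $g$. It contains the equations

$$
z_0=\mathbf 1,\qquad a=hJ\mathbf 1,\qquad o=LJz_L,
$$

and $z_t=U_tz_{t-1}$ whenever gate $t$ is a linear gate $U_t$. If gate $t$ is a type gate, each of its blocks $\mathcal B$ gets its own unknowns $g_0,g_1\in\mathbb R^K$ and the equations

$$
z_{t-1}|_{\mathcal B}=G_0g_0+G_1g_1,\qquad z_t|_{\mathcal B}=G_0g_0+\sigma G_1g_1. \tag{A2}
$$

Here $\sigma=-1$ on active blocks and $\sigma=1$ otherwise. The vector $g$ collects all these unknowns.

Let $d$ be the least power of four with $d\ge8LN$. The parameter $u\in\mathbb R^d$ consists of $a$, $o$, $g$, the rescaled vectors $z_t/\sqrt K$, and unused coordinates. Place $a$ at the start of the first half and $o$ at the start of the second half.

Let $e(u)$ be the vector of residuals of all the equations. Define the data by

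$$
Xu-y=e(u)/K,\qquad \lambda=K^{-4},\qquad\kappa=K^4, \tag{A3}
$$

padding with zero rows. The entries of $X$ and $y$ are dyadic and lie in $[-1,1]$. Each row and column has at most $2K+1$ nonzero entries.

Finally, let $\tilde u$ have $a=hJ\mathbf 1$, $o=(-1)^bLJ\mathbf 1$, and zeros elsewhere. The state $|\tilde u\rangle$ is a product state. When $h=L$, the two values of $b$ give orthogonal states.

**Proposition A.1 (Linear relaxation of a sign circuit).**

1. **Planted solution.** *There is $u^\circ$ with $e(u^\circ)=0$ and $\|u^\circ\|^2\le(h^2+L^2+2L)N$. Its $g$-part satisfies $\|g^\circ\|_r=M^{1/r}\gamma$ if $r<2$, and $\|g^\circ\|_r=M^{1/r}$ if $r>2$. If $h=L$, then $\|u^\circ\|_r\le4L\|g^\circ\|_r$.*

2. **Rigidity.** *Suppose that $u$ satisfies*
   - *(i) $\|e(u)\|=O(L^{-4}\sqrt N)$;*
   - *(ii) $\|u\|^2\le\|u^\circ\|^2+O(LN)$;*
   - *(iii) either $\|g\|_r=O(L^2)\|g^\circ\|_r$, or $r<2$ and $\|g\|_1=O(N/L)$.*

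   *Then $\|u-\tilde u\|=O(\sqrt{LN})$, and hence*
$$
\beta(u)=(-1)^b\,\frac{2hL}{h^2+L^2}\,\big(1+O(L^{-1/2})\big). \tag{A4}
$$

*Proof.* **Item (1).** Set $z_t=\psi_t$, which determines $a$ and $o$. On a block whose input $\psi$ has type $c$, set $g_c=G_c^\top\psi$ and $g_{1-c}=0$. This solves (A2).

The vector $g^\circ$ consists of $M/K$ spikes if $r<2$, and of $M/K$ flat vectors if $r>2$. This gives the stated $\ell_r$ norms and $\|g^\circ\|^2=M$. The rescaled $z$-part has squared norm $(L+1)N/K\le N$, so the Euclidean bound follows.

The $\ell_r$ norm of the rescaled $z$-part is at most $(L+1)N^{1/r}K^{-1/2}\le(L+1)\|g^\circ\|_r$. Also $\|J\mathbf 1\|_r\le\|g^\circ\|_r$. For $h=L$, the triangle inequality gives $\|u^\circ\|_r\le(3L+2)\|g^\circ\|_r$.

**Item (2).** We track $\langle\psi_t,z_t\rangle$. Up to residual terms, it starts at $N$ and is unchanged by linear gates, which are orthogonal.

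Consider a block of a type gate with input $\psi$ of type $c$. Its output is $\sigma^c\psi$, and

$$
\langle\sigma^c\psi,\,G_0g_0+\sigma G_1g_1\rangle-\langle\psi,\,G_0g_0+G_1g_1\rangle
=(\sigma-1)\langle G_{1-c}^\top\psi,\ g_{1-c}\rangle .
$$

Let $v$ hold $G_{1-c}^\top\psi$ in the slot $g_{1-c}$ of each active block, and zeros elsewhere. The residual terms are at most $2L+1$ inner products between vectors of norm $\sqrt N$ and disjoint parts of $e=e(u)$. Summing over the circuit gives

$$
\big|\langle\psi_L,z_L\rangle-N\big|\le2|\langle v,g\rangle|+\sqrt{(2L+1)N}\,\|e\|. \tag{A5}
$$

The vector $v$ consists of flat vectors when $g^\circ$ consists of spikes, and conversely. With $r'$ conjugate to $r$, both cases give

$$
\|v\|_{r'}\|g^\circ\|_r\le M\gamma\le NL^{-3}.
$$

For $r<2$ we also have $\|v\|_\infty\le1$. By Hölder's inequality, either form of (iii) gives $|\langle v,g\rangle|=O(N/L)$. With (i), the right side of (A5) is therefore $O(N/L)$.

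The equations for $a$ and $o$, together with $J^\top J\mathbf 1=\mathbf 1$, now give

$$
\langle\tilde u,u\rangle\ge h^2N+L^2\langle\psi_L,z_L\rangle-(h+L)\sqrt N\|e\|\ge(h^2+L^2)N-O(LN).
$$

We have $\|\tilde u\|^2=(h^2+L^2)N$, and (ii) gives $\|u\|^2\le\|\tilde u\|^2+O(LN)$. Expanding the square yields $\|u-\tilde u\|^2=O(LN)$. Consequently $\langle u^0,u^1\rangle=(-1)^bhLN+O(h\sqrt L\,N)$, which proves (A4). ∎

**Proposition A.2 (Every non-Euclidean attack enforces the circuit).** *Let $(w,p)\ne(2,2)$. Put $(r,h)=(q,L)$ if $p\neq2$, and $(r,h)=(w',L^4)$ if $p=2$. Assume (A1). With the radius chosen below, and with extra samples when $p=2$, the instance (A3) is $\kappa$-regular and $u^*$ satisfies the conclusions of Proposition A.1(2).*

*Proof.* It suffices to check (i)–(iii) for $u=u^*$. The resulting bound on $\|u^*-\tilde u\|$ then gives $\|u^*\|\ge L\sqrt N\ge\sqrt d/\kappa$.

**Case $p\ne2$.** Choose $\epsilon$ to be a power of two with

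$$
\frac{\lambda N}{4L}\le d\epsilon^2\|g^\circ\|_q^2\le\frac{\lambda N}{L}.
$$

By Proposition A.1(1), this choice depends only on the size parameters of the circuit. Apply the lower bound in (3) to $u^*$ and the upper bound to $u^\circ$. Since $R(u^*)\le R(u^\circ)$,

$$
K^{-2}\|e\|^2+d\epsilon^2\|g\|_q^2+\lambda\|u^*\|^2\le\lambda\|u^\circ\|^2+16\lambda LN=O(\lambda L^2N). \tag{A6}
$$

The three terms on the left give, in order, $\|e\|=O(L\sqrt N/K)$, $\|g\|_q=O(L^{3/2})\|g^\circ\|_q$, and (ii).

**Case $p=2$, $w>2$.** Here $r=w'<2$. For each coordinate of $g$, replace one zero row by a sample with label $0$ and the single entry $\sqrt\lambda$ in that coordinate. The residual vector becomes $(e/K,\sqrt\lambda\,g)$. Put $\epsilon=\sqrt{\lambda/d}$.

The lower bound in (3) gives

$$
R(u)/\lambda\ge K^2\|e\|^2+2\|u\|\,\|g\|_1/\sqrt d+2\|u\|^2 .
$$

We have $d^{1/w}\|g^\circ\|_r\le d\gamma$ and $\|u^\circ\|=O(L^4\sqrt N)$. So the upper bound in (3) gives

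$$
R(u^\circ)/\lambda\le M+2\|u^\circ\|\sqrt d\,\gamma+2\|u^\circ\|^2=2\|u^\circ\|^2+O(LN).
$$

Comparing these bounds at $u=u^*$ proves (ii).

Next, $\|u^*\|^2\ge\|a\|^2\ge h^2N-2h\sqrt N\|e\|$. Since $K\ge L^8$, we also have $4h\sqrt N\|e\|\le\frac12K^2\|e\|^2+N$. The same comparison therefore yields

$$
\tfrac12K^2\|e\|^2+2\|u^*\|\,\|g\|_1/\sqrt d=O(L^2N).
$$

This proves (i), and hence $\|u^*\|\ge h\sqrt N/2$. Substituting back gives $\|g\|_1=O(L^{-3/2}N)$, which is (iii). ∎

### A.3 Sign circuits decide PSPACE

The plan is to operate on exponentially long truth tables in parallel, as the vector machines of Pratt and Stockmeyer do [14]. We store the tables in polynomial encodings, in the spirit of arithmetization [15].

Take a set of *letters*, each a variable ranging over $\mathbb F_2^{k\times k}$. Their entries are the index bits. Let $F$ be a sum over $\mathbb F_2$ of nonempty words in the letters. Write $[F]$ for the sign vector $(-1)^{\operatorname{tr}F}$, where words are evaluated as matrix products. Thus $[0]=\mathbf 1$. The number of words in $F$ may be exponential.

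**Proposition A.3 (Operations on words).**

1. **Insertion.** *For any word $V$, one diagonal gate maps $[F]$ to $[F+V]$.*
2. **Rewriting $AB\to V$.** *Let $A,B$ be distinct letters, and let $V$ be a word containing neither. Suppose that no word of $F$ repeats a letter, and that every word containing both $A$ and $B$ has the form $PABP'$. Then $k^2$ type gates map $[F]$ to $[F+\sum PVP']$, where the sum is over the words $PABP'$ of $F$.*
3. **Multiplication.** *Let $F=CP+C'P'+F_0$, where the distinct letters $C,C',C''$ do not occur in the polynomials $P,P',F_0$. Then $k^3$ gates map $[F]$ to $[F+C''PP']$.*

*The gates do not depend on $F$, and all intermediate states are sign vectors.*

*Proof.* **Item (1)** is immediate.

**Item (2).** Fix $i,j\in\{1,\dots,k\}$. Let $\xi'$ be row $i$ of $A$, let $\xi''$ be column $j$ of $B$, and fix all other bits. A word containing at most one of $A,B$ has trace affine in $\xi$. For the other words,

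$$
\operatorname{tr}(PABP')=\sum_{i',j'}(AB)_{i'j'}(P'P)_{j'i'} .
$$

Here $(AB)_{ij}=Q(\xi)$, and all other entries of $AB$ are affine in $\xi$. So every block is admissible, with type $c_{ij}=\sum(P'P)_{ji}$.

Apply the type gate whose active blocks are those with $V_{ij}=1$. It multiplies the state by $(-1)^{V_{ij}c_{ij}}$. This factor does not depend on $A$ or $B$, so it changes neither admissibility nor types for the other pairs $(i,j)$. After all pairs have been treated, the added exponent is

$$
\sum_{i,j}V_{ij}c_{ij}=\sum\operatorname{tr}(PVP').
$$

**Item (3).** Fix all letters other than $C,C',C''$. Up to sign, the state is a character in the entries of these three. The conjugated Toffoli gate maps a character with coefficients $(\alpha,\alpha',\alpha'')$ to the one with coefficients $(\alpha,\alpha',\alpha''+\alpha\alpha')$. Applied to the bits $C_{ji},C'_{lj},C''_{li}$, it adds $C''_{li}P_{ij}P'_{jl}$ to the exponent. Doing this for all $i,j,l$ adds $\operatorname{tr}(C''PP')$. ∎

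**Proposition A.4 (Evaluating quantified formulas).** *Given a closed quantified Boolean formula $\varphi$ and $k\ge1$, one can construct in time $\mathrm{poly}(|\varphi|,k)$ a sign circuit that outputs the truth value of $\varphi$. Its permutations and their inverses, its signs and its active sets are computable in polynomial time.*

*Proof.* A table $T:\{0,1\}^m\to\mathbb F_2$ is represented by the summand

$$
\sum_xT(x)\,C\,Z_{1,x_1}\cdots Z_{m,x_m},
$$

which uses $2m+1$ distinct letters. The letter $C$ occupies site $0$, and $Z_{i,0},Z_{i,1}$ occupy site $i$. A letter is *private* if no other summand uses it. A table is *stored* if all its letters are private. Between table operations, $F$ is a sum of stored tables. No word will ever repeat a letter.

**Step 1. Moves.** Suppose the letters at site $i$ of a summand are private. Take fresh letters for sites $i$ and $i+1$. Fix any bijection from the old pairs of letters at these sites to the fresh pairs.

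For each old pair $AB$ with image $A'B'$, rewrite $AB\to A'B'$ and then $A'B'\to AB$. The first rewriting adds the new words, and the second cancels the old ones. Both are legal: every word containing $A$ or $A'$ belongs to this summand, where each letter has a fixed site. No other summand changes.

Such a move makes sites $i$ and $i+1$ private. Hence a summand whose letter $C$ is private can be stored by moves at $i=0,\dots,m-1$. On a stored table, a move applies any permutation of $\{0,1\}^2$ to two adjacent indices. In particular, we can reorder indices.

**Step 2. Table operations.** The following operations create a new stored table and keep their inputs.

- *Explicit tables* with at most three indices are created by insertion.
- *The tensor product* of two different stored tables is created by multiplication with a fresh $C''$, followed by Step 1.
- *The contraction* $\alpha_0T(0,\cdot)+\alpha_1T(1,\cdot)$ is created as follows. Take a fresh $C'$, rewrite $CZ_{1,x}\to C'$ for each $x$ with $\alpha_x=1$, and apply Step 1.

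Contraction with $(1,1)$ sums out an index. To identify two indices, bring them to the front, apply $(x,x')\mapsto(x+x',x')$, and contract with $(1,0)$. We can therefore form the pointwise product of two tables whose named indices overlap.

**Step 3. Formulas.** Represent a Boolean function $f$ by its graph $\Gamma_f(x,s)=\mathbb 1[f(x)=s]$. The graph of a variable is an explicit table. For a binary connective $*$,

$$
\Gamma_{f*f'}(x,s'')=\sum_{s,s'}\Gamma_f(x,s)\,\Gamma_{f'}(x,s')\,\mathbb 1[s''=s*s'],
$$

and negation is treated in the same way. The restriction $x_i=c$ is obtained by multiplying by $\mathbb 1[x_i=c]$ and summing out $x_i$. A quantifier is the AND or OR of two restrictions of one table, which is computed only once.

There are $O(|\varphi|)$ such stages, and every table has $O(|\varphi|)$ indices. So polynomially many gates and letters suffice. Let $b$ be the truth value of $\varphi$. Contracting the last graph with $(0,1)$ produces the summand $bC$, with $C$ private.

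**Step 4. Output.** Flipping the index bit $C_{11}$ multiplies the state by $(-1)^b$. Now undo all earlier gates. A type gate is its own inverse, and every gate commutes with a global sign. The final state is $(-1)^b\mathbf 1$. ∎

### A.4 A nearly linear query lower bound

We use expansion to obtain local independence, as in lower bounds for parity constraints [16], and then apply the polynomial method.

**Proposition A.5 (Hiding the output).** *Let $T=4n+1$, $W=N/K$ and $s_0=W/(576\,T^2K^3)$. There is a family of sign circuits with $2T+1$ gates, differing only in the signs of their signed permutations, such that computing the output with bounded error requires more than $s_0$ quantum queries to those signs.*

*Proof.* The circuit alternates $T+1$ signed permutations with $T$ type gates in which all blocks are active. View the blocks as nodes, arranged in $T$ layers of $W$. Each node has $K$ in-ports and $K$ out-ports, indexed by $\xi$.

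The inner permutations are perfect matchings between the ports of consecutive layers. The first and last permutations are identities, viewed as input and output edges with one free end. Each edge carries one hidden sign.

**Step 1. Wiring.** Choose the matchings independently and uniformly. For a set of $s\le s_0$ nodes, any $j$ specified out-ports are all matched into the set with probability at most $(s/W)^j$. Take $j=\lceil3s/2\rceil$, so that $\binom{Ks}{j}\le(2K)^j$. The probability that some set of $s$ nodes spans at least $3s/2$ edges is at most

$$
\binom{TW}{s}\Big(\frac{2Ks}{W}\Big)^{3s/2}\le\Big(8TK^{3/2}\sqrt{s/W}\Big)^s\le3^{-s}.
$$

These bounds sum to less than one. Fix a wiring in which every set of $1\le s\le s_0$ nodes spans fewer than $3s/2$ edges.

**Step 2. Signs.** Give each node $\nu$ an independent uniform function $f_\nu=\ell_\nu+c_\nu Q$, with $\ell_\nu$ affine. Label its in-port $\xi$ by $f_\nu(\xi)$ and its out-port $\xi$ by $f_\nu(\xi)+c_\nu$. Label the free ends of input edges by $0$, and those of output edges by $b$.

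The sign bit of an edge is the sum of the labels at its two ends. Each node then receives the admissible vector $(-1)^{f_\nu}$, and the circuit outputs $b$. This defines one distribution on signs for each value of $b$.

**Step 3. Short parities do not depend on $b$.** Let $E$ be a set of edges whose parity has different expectations under the two distributions. The parity is a linear form in the $f_\nu$, plus $b$ times the number of output edges in $E$. So the linear form must vanish, and $E$ must contain an odd number of output edges.

Vanishing on the constant term of $\ell_\nu$ forces $\nu$ to have even degree in $E$. Degree two is impossible. Indeed, the linear terms would force the two ports to have the same index, so they would be one in-port and one out-port, and their labels would sum to $c_\nu$. Thus every node touched by $E$ has degree at least four.

Because all degrees are even, $E$ has an odd number of edges in every layer of edges. It therefore touches a node in layer $2n+1$. Let $S_j$ be the set of nodes within distance $j$ of that node along $E$. For $j<2n$, no node of $S_j$ meets an input or output edge.

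Suppose $E$ touches at most $s_0$ nodes. By Step 1, for $j<2n$ more than $4|S_j|-\frac32|S_j|$ edges of $E$ meet $S_j$. All of them are spanned by $S_{j+1}$, so $|S_{j+1}|\ge\frac53|S_j|$. Then $|S_{2n}|\ge(25/9)^n>s_0$, a contradiction.

Hence $E$ touches more than $s_0$ nodes, and $|E|>2s_0$.

**Step 4. Conclusion.** The acceptance probability of a quantum algorithm making $s$ queries is a polynomial of degree at most $2s$ in the signs [17]. For $s\le s_0$, Step 3 shows that its mean is the same under both distributions. ∎

### A.5 Upper bounds

**Proposition A.6 (Algorithms).**

1. **Euclidean transport.** *For $(w,p)=(2,2)$, the state $|u^*\rangle$ can be prepared at the cost stated in Theorem 1.*
2. **All threat models.** *$\mathrm{ROBUST}_{w,p}$ is in PSPACE.*

*Proof.* Throughout, $R(u^*)\le R(0)\le d$. By (3), this gives $\epsilon\|u^*\|_q\le1$ and $\|u^*\|^2\le\kappa d$.

**Item (1).** We use the classical reduction of Euclidean robust regression to ridge regression [18]. Put $E=\epsilon\sqrt d$, which is at most $\kappa$ by regularity. Then

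$$
R(u)=\big(\|Xu-y\|+E\|u\|\big)^2+\lambda\|u\|^2 .
$$

For $\theta\in(0,1)$, the Cauchy–Schwarz inequality gives

$$
R(u)\le R_\theta(u):=\frac{\|Xu-y\|^2+\mu_\theta\|u\|^2}{\theta},\qquad
\mu_\theta=\theta\Big(\lambda+\frac{E^2}{1-\theta}\Big).
$$

Let $\theta^*=\|Xu^*-y\|/(\|Xu^*-y\|+E\|u^*\|)$. If the denominator vanishes, take any $\theta^*\in[0,1]$. For an integer $S\ge4$, the grid $\{1/S,\dots,1-1/S\}$ contains a point with

$$
\theta\ge(1-2/S)\theta^*,\qquad 1-\theta\ge(1-2/S)(1-\theta^*).
$$

At this point $R_\theta(u^*)\le R(u^*)/(1-2/S)\le R(u^*)+4d/S$.

The minimizer and minimum of $R_\theta$ are

$$
u_\theta=(X^\top X+\mu_\theta I)^{-1}X^\top y,\qquad
m_\theta=\frac{\mu_\theta}{\theta}\,y^\top(XX^\top+\mu_\theta I)^{-1}y .
$$

On the grid, $1/(\kappa S)\le\mu_\theta\le2\kappa^2S$. Sparse access gives a block-encoding of $X/\kappa$. Singular value transformation then block-encodes both displayed matrices to inverse-polynomial error, with normalization and cost $\mathrm{poly}(\kappa,S,\log d)$ [4,19]. Label queries prepare $y/\sqrt d$ as a flagged component of a state.

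Estimate every $m_\theta/d$ to within $1/S$ by Hadamard tests, and select the smallest estimate. The selected point satisfies $R(u_\theta)\le m_\theta\le R(u^*)+6d/S$. By (4),

$$
\|u_\theta-u^*\|^2\le(6\kappa^3/S)\,\|u^*\|^2 .
$$

Take $S$ to be a large multiple of $\kappa^3/\zeta^2$. Since $\|u_\theta\|\ge\sqrt d/(2\kappa)$, applying the block-encoding and postselecting yields $|u_\theta\rangle$ with inverse-polynomial probability. Repetition reduces the total failure probability below $\zeta/2$.

**Item (2).** By (4), it suffices to minimize $R$ to within $d/(100\kappa^5)$. The function $\sqrt{\Phi(f,\rho)}$ is nondecreasing and $\sqrt d$-Lipschitz in $\rho\ge0$. So it suffices to try $\mathrm{poly}(\kappa)$ equally spaced values $\rho\in[0,1]$. For each, we approximately minimize

$$
\Phi(Xu-y,\rho)+\lambda\|u\|^2\quad\text{subject to}\quad\epsilon\|u\|_q\le\rho,
$$

and we keep the best result. On the feasible set this objective is at least $R(u)$.

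Use projected subgradient descent from $0$. A subgradient is $2X^\top(Xu-y+\rho t)+2\lambda u$, where $t$ attains the maximum in $\Phi$. For step size at most $1/(2\kappa^2+2)$, the linear part of the update is a contraction. Iterates and subgradients therefore have norm at most $\mathrm{poly}(\kappa)\sqrt d$. The standard convergence bound then requires only $\mathrm{poly}(\kappa)$ iterations, and it tolerates errors of $1/\mathrm{poly}(\kappa d)$ in each maximization and projection.

Both subproblems optimize a sum of univariate functions under a single budget, on $\sum|t_i|^w$ or on $\sum|u_i|^q$. They decouple when the exponent is infinite. Otherwise, round each coordinate's share of the budget to a multiple of $1/\mathrm{poly}(\kappa d)$, and combine the coordinates by dynamic programming on a balanced binary tree. This gives the required accuracy in size $\mathrm{poly}(\kappa d)$ and depth $\mathrm{polylog}(\kappa d)$.

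The whole computation is thus a uniform circuit of exponential size and polynomial depth. Depth-first evaluation uses polynomial space [20]. ∎

### A.6 Proof of Theorem 1

**Item (1).** Proposition A.6 gives the algorithm. Measuring $O(\kappa^2)$ copies prepared with $\zeta=1/(10\kappa)$ decides the problem.

For hardness, take a BQP computation with answer $b$, written with Hadamard, NOT and Toffoli gates [21]. Amplify it, apply a phase flip to its answer qubit, uncompute, and conjugate by Hadamard gates. This gives a real circuit taking $\mathbf 1$ to a vector $\psi_L$ with $\|\psi_L-(-1)^b\mathbf 1\|\le\sqrt N/100$. Pairing each Hadamard gate with one on a spare qubit makes all entries dyadic.

Use the system of Section A.2 with no type gates, $J=I$, $h=L$, and $K$ the least power of four above $L^8$. Take any radius with $d\epsilon^2\le\lambda/L$. Comparing $R(u^*)$ with $R(u^\circ)$ gives (i) and (ii). For linear gates, the proof of rigidity uses only $\|\psi_t\|^2=N$. It shows that $u^*$ is within $O(\sqrt{LN})$ of the vector with $a=L\mathbf 1$, $o=L\psi_L$ and zeros elsewhere. Hence $(-1)^b\beta(u^*)\ge1/2$.

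**Item (2).** Membership is Proposition A.6. For hardness, take the circuit of Proposition A.4, padded so that $n,L\ge|\varphi|$. Since $L=\mathrm{poly}(|\varphi|,k)$, condition (A1) holds for some $k=O_{w,p}(\log|\varphi|)$. Then $\kappa=\mathrm{poly}(|\varphi|)=\mathrm{polylog}(d)$, and data queries can be answered in polynomial time. Proposition A.2 gives $(-1)^b\beta(u^*)\ge L^{-3}\ge10/\kappa$.

**Item (3).** Take the circuits of Proposition A.5, with $K$ the least power of four satisfying (A1). Then $L=8n+3$, $K=\mathrm{poly}(n)$ and $d=\Theta(nN)$.

In the instances of Proposition A.2, the labels, the radius and the positions of nonzero entries are known in advance. Each value depends on at most one hidden sign, so two sign queries simulate a data query. At least $s_0/2=d/\mathrm{polylog}(d)$ data queries are therefore needed.

Finally, if $p\ne2$, then $h=L$ and $|u^*\rangle$ is within $O(L^{-1/2})$ of $|\tilde u\rangle$. One copy at trace distance $1/10$ reveals $b$ with bounded error. If $p=2$, then $O(\kappa^2)$ copies at trace distance $1/\kappa$ suffice. ∎

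## Appendix B. Extensions

The iteration of [1] has the form

$$
\begin{aligned}
\delta_{t+1}&=\operatorname{clip}\big(\delta_t+\eta_\delta\operatorname{sign}\nabla_\delta\mathcal L(\delta_t,u_t),\,-\epsilon,\,\epsilon\big),\\
u_{t+1}&=u_t-\eta_u\nabla_u\mathcal L(\delta_{t+1},u_t).
\end{aligned} \tag{B1}
$$

We take $\mathcal L(\delta,u)=\|Xu-y\|^2+\lambda\|u\|^2+\langle u,\delta\rangle$, whose gradients are affine.

**Corollary 2 (Hardness of stable dynamics).** *Consider iteration (B1) or equation (2), started at zero, with $X$ and $y$ bounded entrywise by one. Preparing $|u(T)\rangle$ to trace distance $1/10$ is PSPACE-hard and requires $d/\mathrm{polylog}(d)$ quantum queries. This holds even when the sparsity, $T$, $1/\lambda$ and $\sqrt d/\|u(T)\|$ are at most polylogarithmic, and $0<\tau\le1$.*

*Proof.* Use the data (A3) with $h=L$, built from either family of hard circuits. It suffices to show that $\|u(T)-\tilde u\|=O(\sqrt{LN})$ for some $T=\mathrm{poly}(\kappa)$.

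**Sign-and-clip iteration.** Take $r=1$, $\epsilon=\lambda N/\|g^\circ\|_1\le1$ and $\eta_\delta=2\epsilon$. Let $\hat u$ minimize

$$
\|Xu-y\|^2+\lambda\|u\|^2+\epsilon\|u\|_1 .
$$

The last term is at most $4\lambda LN$ at $u^\circ$. As in (A6), $\hat u$ satisfies (i), (ii) and $\|g\|_1=O(L^2)\|g^\circ\|_1$. Hence $\|\hat u-\tilde u\|=O(\sqrt{LN})$.

With this attack step, $\delta_{t+1}$ is a subgradient of $\epsilon\|\cdot\|_1$ at $u_t$. So (B1) is subgradient descent on the displayed objective. Put $\Lambda=2(\kappa^2+1)$. Strong convexity and $\|\delta_{t+1}\|\le\sqrt d$ give

$$
\|u_{t+1}-\hat u\|^2\le\big(1-4\eta_u\lambda+2\eta_u^2\Lambda^2\big)\|u_t-\hat u\|^2+8\eta_u^2d .
$$

With $\eta_u=\lambda/\Lambda^2$, it follows that

$$
\|u_T-\hat u\|^2\le(1-2\eta_u\lambda)^T\|\hat u\|^2+4d/\Lambda^2\le2N
$$

for some $T=\mathrm{poly}(\kappa)$.

**Cubic equation.** Take $r=4$ and $\tau=\lambda N/(L^3M)$. Equation (2) is the gradient flow of one half of

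$$
\|Xu-y\|^2+\lambda\|u\|^2+\tfrac\tau2\|u\|_4^4 .
$$

Since $\|g^\circ\|_4^4=M$, the last term is at most $128\lambda LN$ at $u^\circ$. The minimizer $\hat u$ therefore satisfies (i), (ii) and $\|g\|_4=O(L^{5/4})\|g^\circ\|_4$. Again $\|\hat u-\tilde u\|=O(\sqrt{LN})$.

Strong convexity gives $\|u(T)-\hat u\|\le e^{-\lambda T}\|\hat u\|$, which is $O(\sqrt N)$ at $T=\kappa\ln L$. ∎
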